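# Optimal Sample Complexity of Bayesian Inference via Convex Optimization and Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many prior samples are needed to fit a transport map to a log-concave posterior. For any convex family of monotone maps with $k$ coefficients, we give a two-stage convex program that uses $O(k/\varepsilon)$ samples. Its total variation error is of order $\varepsilon$ plus the approximation error of the family, and it estimates the log normalization constant equally well. The constants are absolute, and no smoothness or curvature condition is imposed. No method that evaluates the likelihood only at images of prior samples can do better. By contrast, the Kullback–Leibler program of Kim, Mesa, Ma and Coleman needs order $k/\varepsilon^2$ samples, a bound that we show to be tight up to a logarithm and the polynomial degree. In regular families containing the true map, our program recovers the map and the normalization constant exactly from finitely many samples. We also show that every $k$-parameter model with quasi-concave likelihood can be estimated with squared Hellinger risk $O(k\log(en/k)/n)$.

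## I. Introduction

Bayes' rule turns a prior density $p$ on $\mathbb R^d$ and an observation $y$ into the posterior density
$$q(x)=\frac{p(x)\,p(y|x)}{\beta},\qquad \beta=\int p(u)\,p(y|u)\,du .$$
When $q$ is log-concave, its mode can be found by convex optimization. Decisions and model comparison require more, namely samples from $q$ and the value of $\beta$.

Kim, Mesa, Ma and Coleman [1] showed that convex optimization can supply these too. They draw $n$ samples from the prior $P$ and fit a monotone polynomial map that carries $P$ to the posterior $Q$, by minimizing a sample estimate of the Kullback–Leibler (KL) divergence. Their guarantee is asymptotic, and they close by asking for the fundamental limits on the sample complexity of the approach. We answer this question. Reaching the limit requires a different convex program.

### A. Related work

El Moselhy and Marzouk [2] introduced inference by maps. They minimize the variance of a log density ratio. This objective has no sampling noise at an exact map, but it is not convex. The objective of [1] is convex but noisy.

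Later finite-sample results rely on regularity or on a special family. Rates for triangular maps learned from data assume smooth, well-behaved densities [3], [4]. Guarantees in variational inference concern location-scale, product or radial families, typically with smooth and strongly log-concave targets [5]–[8]. The closest to our exact recovery theorem is [6], which proves linear convergence of a stochastic gradient method when a location-scale family contains a well-conditioned target. For general convex losses, the sample complexity of empirical minimization is known under Lipschitz and boundedness conditions [9], [10]. The transport objective satisfies neither condition.

We borrow several tools. Our first stage uses the Rockafellar–Uryasev formula for a trimmed mean [11]. Lemma II.2 is a version of the sampling-and-discarding bound of Campi and Garatti [12] and Calafiore [13], proved here by Clarkson–Shor sampling [14]. Section IV-A combines $\rho$-estimation [15], sample compression [16], [17], and the device of adding the query point to the data [18]. Section IV-B uses likelihood bracketing [19].

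### B. Transport framework

For an injective map $S$ with Jacobian $J_S$, both [1] and [2] consider
$$T(S,x)=\log\big(\beta q(S(x))\big)+\log\det J_S(x)-\log p(x).$$
This quantity can be computed without knowing $\beta$. It equals $\log\beta$ identically when $S_\#P=Q$, and it is concave in $S$ over monotone gradient maps. Problem D(K,n) of [1] maximizes the average of the values $T(S,X_i)$.

We instead average only the *smallest* of these values. The objective remains concave, and it now penalizes spread, as the variance does. A second convex program turns its maximizer into a map that provably performs well on new samples.

### C. Our contribution

The table gives the order of the worst-case number of samples needed for total variation (TV) error $\varepsilon$ with probability $0.9$, when the family contains an exact map. The theorems also cover families that do not.

| Methods | Necessary | Sufficient |
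|---|---|---|
| Likelihood evaluated at images of prior samples | $k/\varepsilon$ | $k/\varepsilon$, by convex optimization |
| Source known only through samples | $k/\varepsilon^2$ | $k\log(1/\varepsilon)/\varepsilon^2$ |
| The program of [1], with degree $m$ | $k/\varepsilon^2$ | $km\log(kmd/\varepsilon)/\varepsilon^2$ |

Section II proves a distribution-free theorem for arbitrary concave objectives. Section III applies it to Bayesian inference and proves exact recovery and the matching lower bound. Section IV treats methods that ignore the source density. Section V gives examples, and Section VI discusses limitations.

## II. General theorem for concave objectives

### A. Problem setup

Throughout, $C$ and $c$ denote positive absolute constants, and $x_\pm=\max(\pm x,0)$. The variables $X,X_1,X_2,\dots$ are independent with law $P$. Optimizers are understood to be selected measurably.

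**Assumption 1.** The set $\Theta\subset\mathbb R^k$ is compact and convex, with $k\ge1$. The measurable function $T(\theta,x)\in[-\infty,\infty)$ is concave and upper semicontinuous in $\theta$.

Compactness only ensures that maximizers exist. No bound depends on the size of $\Theta$.

### B. Convex programs with discarded constraints

Let $K_1,\dots,K_n\subset\mathbb R^D$ be convex. For an index set $I$, let $z(I)$ be the lexicographically largest point of $\bigcap_{i\in I}K_i$, when there is one.

**Lemma II.1.** *If $z(I)$ exists, then $z(I)=z(B)$ for some $B\subset I$ with $|B|\le D$.*

*Proof.* The points lexicographically larger than $z(I)$ form a convex set that misses $\bigcap_{i\in I}K_i$. By Helly's theorem, at most $D+1$ of these sets already have empty intersection. The first set must be among them, since the others all contain $z(I)$. ∎

Now let $K,K_1,\dots,K_n$ be i.i.d. random convex sets, and write $V(z)=\mathbb P(z\notin K)$.

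**Lemma II.2.** *Let $0<\varepsilon\le1/2$, and let $\ell$ be an integer with $0\le\ell\le n\varepsilon-D-1$. The probability that $V(z(I))>\varepsilon$ for some $I$ with $|I|\ge n-\ell$ is at most*
$$e\,(e^3n\varepsilon/D)^D\;\mathbb P\big(\mathrm{Bin}(n,\varepsilon)\le\ell\big).$$

*Proof.* For $j\le\ell$, let $\mathcal E_j$ be the event that some such point $z$ violates exactly $j$ of the $n$ constraints. Draw an independent uniform index set $I'$ of size $s=\lceil D/\varepsilon\rceil$. Note that $j\le(n-s)\varepsilon$.

On $\mathcal E_j$, Lemma II.1 gives $D$ satisfied constraints that determine $z$. We have $z(I')=z$ whenever $I'$ contains these and avoids the $j$ violated constraints. This has conditional probability $\binom{n-j-D}{s-D}/\binom ns$.

On the other hand, given $I'$, the point $z(I')$ is independent of the other $n-s$ sets. The function $v^j(1-v)^{n-s-j}$ is nonincreasing for $v\ge\varepsilon$. Therefore
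$$\mathbb P(\mathcal E_j)\,\frac{\binom{n-j-D}{s-D}}{\binom ns}\le\binom{n-s}{j}\varepsilon^j(1-\varepsilon)^{n-s-j}.$$
Rearranging the binomial coefficients gives
$$\mathbb P(\mathcal E_j)\le\frac{\binom{n-j}{D}}{\binom sD}\,(1-\varepsilon)^{-s}\;\mathbb P\big(\mathrm{Bin}(n,\varepsilon)=j\big).$$
The first factor is at most $(en/s)^D\le(en\varepsilon/D)^D$. The second is at most $e^{2\varepsilon s}\le e^{2D+1}$. Summing over $j$ finishes the proof. ∎

### C. A convex problem with a trimmed objective

Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$. The first stage is
$$\boxed{\ \textbf{A(n)}\qquad \hat v=\max_{\theta\in\Theta,\ a\in\mathbb R}\ \ a-\frac1{(1-\alpha)n}\sum_{i=1}^n\big(a-T(\theta,X_i)\big)_+\ }$$
For fixed $\theta$, the maximum over $a$ is the mean of the lowest $1-\alpha$ fraction of the values $T(\theta,X_i)$.

Suppose that $\hat v>-\infty$, and let $(\hat\theta,\hat a)$ be a maximizer. Set
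$$\lambda=\frac{1-\alpha/2}{1-\alpha}\,\varepsilon,\qquad \hat M=\frac{\sum_i(\hat a-T(\hat\theta,X_i))_+}{(1-\alpha/2)\,n\varepsilon},$$
so that $\lambda>\varepsilon$ and $\hat a-\lambda\hat M=\hat v$. Draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, and retain the indices
$$I=\{i:\ T(\hat\theta,X_i)\ge\hat a-\hat MU_i\}.$$
The second stage is
$$\boxed{\ \textbf{B(n)}\qquad \max_{\theta\in\Theta,\ a\in\mathbb R,\ M\ge0}\ a-\lambda M\quad\text{s.t.}\quad T(\theta,X_i)\ge a-MU_i\ \ (i\in I)\ }$$
with ties broken lexicographically in $(M,\theta)$. Both problems are convex. Denote the solution of B(n) by $(\tilde\theta,\tilde a,\tilde M)$, and define the *acceptance set*
$$A=\{x:\ T(\tilde\theta,x)\ge\tilde a-\tilde M\}.$$

**Theorem II.3.** *Let $0<\delta<1$ and*
$$n\ \ge\ \frac{C}{\alpha^2\varepsilon}\Big(k\log\frac2\alpha+\log\frac1\delta\Big).\tag{1}$$
*With probability at least $1-\delta$, either $\hat v=-\infty$, or B(n) has a solution and*
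$$P(A)\ge1-\varepsilon,\qquad \mathbb E\big[(\tilde a-T(\tilde\theta,X))_+\mid A\big]\le\varepsilon\tilde M,\qquad \tilde a-\lambda\tilde M\ge\hat v.\tag{2}$$
*Here the expectation is over a new sample $X$. In particular,*
$$\mathbb E\big[T(\tilde\theta,X)\mid A\big]\ \ge\ \hat v+(\lambda-\varepsilon)\tilde M.\tag{3}$$

Thus, after an $\varepsilon$ fraction of new samples is rejected, the true objective is at least the optimized sample objective.

*Proof.* Put $\ell=\lfloor(1-\alpha/4)n\varepsilon\rfloor$ and $D=k+2$. We exclude three events.

1. *More than $\ell$ indices are discarded.* Given the $X_i$, the discards are independent. By the definition of $\hat M$, their expected number is at most $(1-\alpha/2)n\varepsilon$. There are none if $\hat M=0$. Chernoff's inequality bounds the probability by $e^{-\alpha^2n\varepsilon/32}$.

2. *At most $\ell$ of the $U_i$ lie below $\varepsilon$.* This has probability $\mathbb P(\mathrm{Bin}(n,\varepsilon)\le\ell)\le e^{-\alpha^2n\varepsilon/32}$.

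3. *The event of Lemma II.2 occurs* for the i.i.d. convex sets
$$K_i=\{(a-\lambda M,\,M,\,\theta):\ \theta\in\Theta,\ M\ge0,\ T(\theta,X_i)\ge a-MU_i\}.$$

Condition (1) gives $\ell\le n\varepsilon-D-1$. It also bounds the total probability of these events by
$$\big(2+e(e^3n\varepsilon/D)^D\big)e^{-\alpha^2n\varepsilon/32}\le\delta .$$

Outside these events, some retained index $i$ has $U_i\le\varepsilon$. Its constraint implies
$$a-\lambda M\le\max_\theta T(\theta,X_i)-(\lambda-\varepsilon)M .$$
Hence the feasible points with objective at least $\hat v$ form a compact set. This set contains $(\hat\theta,\hat a,\hat M)$, which proves existence and the last inequality in (2).

The solution is the point $z(I)$, and $|I|\ge n-\ell$. Its violation probability is therefore at most $\varepsilon$. Write $\pi=1-P(A)$. If $\tilde M>0$, integrating over the uniform variable turns this statement into
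$$\pi+\tilde M^{-1}\,\mathbb E\big[(\tilde a-T(\tilde\theta,X))_+1_A\big]\le\varepsilon .$$
Since $\varepsilon-\pi\le\varepsilon(1-\pi)$, the first two inequalities in (2) follow. If $\tilde M=0$, the violation probability is $\pi$, and they are immediate. Finally, (3) follows from $T\ge\tilde a-(\tilde a-T)_+$. ∎

## III. Optimal Transport and Bayesian Inference

### A. Problem setup

Let $P$ have a positive density $p$ on an open convex set $\mathsf X\subset\mathbb R^d$. Let $Q$ have an upper semicontinuous log-concave density $q$. We can evaluate $p$ and $\beta q$, while $\beta$ is unknown.

**Definition III.1 (Convex family).** A *convex family* consists of $C^1$ maps $S_\theta:\mathsf X\to\mathbb R^d$ that are affine in $\theta\in\Theta$, with Jacobians $J_\theta$, together with closed convex sets $\Theta(x)\subset\Theta$. We require that:

1. on $\Theta(x)$, the function $\theta\mapsto\det J_\theta(x)$ is nonnegative and log-concave;
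2. $S_\theta$ is injective on $\mathsf X_\theta=\{x:\theta\in\Theta(x),\ \det J_\theta(x)>0\}$.

**Example 1.** The *gradient maps* of [1] have $J_\theta$ symmetric and positive semidefinite on $\mathsf X$, and we take $\Theta(x)=\Theta$. If $S_\theta(x)=S_\theta(x')$, then the convex potential is affine between $x$ and $x'$. Hence $J_\theta(x)(x'-x)=0$, which gives condition 2.

**Example 2.** For *triangular maps* on $\mathbb R^d$, let $\Theta(x)$ require each function $t\mapsto S_{\theta,j}(x_1,\dots,x_{j-1},t)$ to be nondecreasing. Condition 2 follows by looking at the first coordinate in which two points differ. For polynomial maps these are univariate nonnegativity constraints, which have small semidefinite representations.

Define
$$\tilde p_\theta=1_{\mathsf X_\theta}\,q(S_\theta)\det J_\theta,\qquad f_\theta=\log\frac{\tilde p_\theta}{p},\qquad T(\theta,x)=\log\beta+f_\theta(x).$$
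Then $T$ satisfies Assumption 1. We measure the quality of a map by
$$\Delta(\theta)=\mathbb E\,f_\theta(X)_-,\qquad \tau(\theta)=\mathbb E\,(1-e^{f_\theta(X)})_+ .$$
We write $\hat\Delta(\theta)=\frac1n\sum_if_\theta(X_i)_-$, whose mean is $\Delta(\theta)$. Let $P_A$ denote $P$ conditioned on a set $A$.

**Lemma III.2.** *We have $\int\tilde p_\theta\le1$, $\ \mathrm{TV}(S_{\theta\#}P,Q)\le\tau(\theta)$, and $\mathbb E(f_\theta)_+\le\tau(\theta)\le\Delta(\theta)$. For $A\subset\mathsf X_\theta$ with $P(A)>0$,*
$$\mathrm{KL}(S_{\theta\#}P_A\,\|\,Q)=-\mathbb E[f_\theta\mid A]-\log P(A).\tag{4}$$
*If $P(\mathsf X_\theta)=1$, the divergences of $S_{\theta\#}P$ from $Q$ satisfy*
$$\mathrm{TV}=\tau(\theta),\qquad\max(\mathrm{TV},\mathrm{KL})\le\Delta(\theta)\le\mathrm{TV}+\mathrm{KL}.$$

*Proof.* By change of variables, $S_\theta$ pushes $\tilde p_\theta$ to the restriction of $Q$ to $S_\theta(\mathsf X_\theta)$. This gives the mass bound and (4).

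The image of $\min(p,\tilde p_\theta)$ has mass $1-\tau(\theta)$ and lies below both $S_{\theta\#}P$ and $Q$. It equals their minimum when $P(\mathsf X_\theta)=1$. This proves the statements about TV.

Since $\mathbb Ee^{f_\theta}\le1$, we have $\mathbb E(f_\theta)_+\le\mathbb E(e^{f_\theta}-1)_+\le\tau(\theta)\le\Delta(\theta)$. The last claim follows from $\Delta(\theta)=\mathrm{KL}+\mathbb E(f_\theta)_+$. ∎

### B. Error of the convex problem

**Theorem III.3 (Main theorem).** *Take any source, any log-concave target and any convex family with $k$ coefficients. Solve A(n) and B(n) with $n$ as in (1), and put $\tilde S=S_{\tilde\theta}$ and $\gamma=\log\beta-\hat v$. Then*
$$\gamma\le\frac{\hat\Delta(\theta)}{1-\alpha}\qquad\text{for every }\theta\in\Theta.\tag{5}$$
*With probability at least $1-\delta$, the following hold whenever $\gamma<\infty$.*

1. *Normalization constant: $\gamma\ge-2\varepsilon$.*
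2. *KL error: $P(A)\ge1-\varepsilon$ and $\mathrm{KL}(\tilde S_\#P_A\|Q)\le\gamma+2\varepsilon$.*
3. *TV error: if $\alpha\ge2/3$, then $\mathrm{TV}(\tilde S_\#P,Q)\le\gamma+3\varepsilon$.*

*In particular, let $\alpha=2/3$ and $n\ge Ck/\varepsilon$. For any fixed $\theta$ with $\Delta(\theta)<\infty$, with probability at least $0.9$,*
$$\max\big\{\mathrm{TV}(\tilde S_\#P,Q),\ |\hat v-\log\beta|\big\}\le60\,\Delta(\theta)+3\varepsilon .$$

*Proof.* Taking $a=\log\beta$ in A(n) gives (5).

Work on the event of Theorem II.3. Since $T(\tilde\theta,\cdot)$ is finite on $A$, we have $A\subset\mathsf X_{\tilde\theta}$. Combining (3), (4) and $-\log(1-\varepsilon)\le2\varepsilon$ yields
$$0\le\mathrm{KL}(\tilde S_\#P_A\|Q)\le\gamma+2\varepsilon-(\lambda-\varepsilon)\tilde M .\tag{6}$$
This proves parts 1 and 2.

If $\alpha\ge2/3$, then $\lambda\ge2\varepsilon$, so (6) gives $\varepsilon\tilde M\le\gamma+2\varepsilon$. By Lemma III.2 and (2),
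$$\mathrm{TV}(\tilde S_\#P,Q)\le\varepsilon+\mathbb E[(f_{\tilde\theta})_-\mid A]\le\varepsilon+(\log\beta-\tilde a)_++\varepsilon\tilde M .$$
Also $\log\beta-\tilde a\le\gamma-\lambda\tilde M$. The right side is therefore at most $\varepsilon+\max(\gamma,\varepsilon\tilde M)\le\gamma+3\varepsilon$.

For the last claim, take $\delta=0.05$ and apply Markov's inequality to $\hat\Delta(\theta)$. ∎

**Remark 1.** Part 2 remains informative when every map in the family is far from $Q$. For a map with $P(\mathsf X_\theta)=1$ and KL error $\kappa$, the right side of (5) has mean at most $(\kappa+1)/(1-\alpha)$. A small $\alpha$ thus gives a nearly optimal variational approximation. Sampling from it requires only the test $X\in A$.

**Remark 2.** If convexity of the computation is not required, $\Delta$ can be replaced by the TV error alone. Let $\alpha=2/3$, and choose $I$ to maximize the value of B(n) among all sets of size at least $n-\ell$.

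Suppose that $\tau(\theta)\le\varepsilon/3$ for some $\theta$. The triple $(\theta,\log\beta,1)$ violates each constraint with probability $\mathbb E\min((f_\theta)_-,1)\le2\varepsilon/3$. The Chernoff bound used in Theorem II.3 shows that it violates at most $\ell$ of them. Both proofs then apply with $\log\beta-2\varepsilon$ in place of $\hat v$, and give TV error at most $5\varepsilon$.

### C. Exact recovery

In regular problems, the sample size need not grow with the accuracy at all. Fix $\theta^*$ with $\Delta(\theta^*)<\infty$. Let the *score* $g(x)$ be a supergradient of $T(\cdot,x)$ at $\theta^*$.

**Theorem III.4.** *Suppose that for some norm on $\mathbb R^k$ and some $\rho\in(0,1]$,*
$$\mathbb P\big(\langle g(X),u\rangle\le-\|u\|\big)\ge\rho\qquad\text{for all }u.\tag{7}$$
*Take $\alpha=1-\rho/8$, $\varepsilon=\rho/4$ and $n\ge C(k+\log(1/\delta))/\rho$. With probability at least $1-\delta$,*
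$$\|\tilde\theta-\theta^*\|\le\frac{8\hat\Delta(\theta^*)+2\Delta(\theta^*)}{\rho}.$$
*If $\Delta(\theta^*)=0$, then on the same event $\tilde\theta=\theta^*$ and $\hat v=\log\beta$.*

*Proof.* These choices give $\lambda\ge1$. By (2), we have $f_{\tilde\theta}\ge-\gamma$ outside a set of probability $\rho/4$. By Lemma III.2 and Markov's inequality, $f_{\theta^*}\le2\Delta(\theta^*)/\rho$ outside a set of probability $\rho/2$.

Apply (7) with $u=\tilde\theta-\theta^*$. Some point $x$ satisfies all three inequalities, and concavity gives
$$-\gamma\le f_{\tilde\theta}(x)\le f_{\theta^*}(x)+\langle g(x),u\rangle\le2\Delta(\theta^*)/\rho-\|u\|.$$
Now use (5). If $\Delta(\theta^*)=0$, we obtain $\|u\|\le\gamma\le0$. ∎

**Remark 3.** Suppose that for $u\ne0$ the variable $W=\langle g(X),u\rangle$ has mean zero and $0<\mathbb EW^4\le B(\mathbb EW^2)^2<\infty$. Hölder's inequality gives $(\mathbb E|W|)^2\ge\mathbb EW^2/B$. The Paley–Zygmund inequality for $W_-$ then gives (7), with $\|u\|=\mathbb E|W|/4$ and $\rho=1/(16B)$.

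### D. A matching lower bound

Consider any randomized method that knows the prior and the family and draws $X_1,\dots,X_n$. It may evaluate the likelihood and its derivatives at as many points $S_\theta(X_i)$ as it wishes, and may output any distribution $\hat Q$. This covers the sampled programs of [1] and [2], stochastic gradient methods, and ours.

**Theorem III.5.** *For all $n\ge k$, there are a log-concave prior and a convex family of linear gradient maps with $k$ coefficients for which the following holds. For every such method there is a log-concave likelihood, whose posterior the family reaches exactly, with*
$$\mathbb P\Big(\mathrm{TV}(\hat Q,Q)\ge\frac{k}{200\,n}\Big)\ge\frac14 .$$

*Proof.* Let $P$ be uniform on $(0,1)^k$, and let $S_\theta(x)=\mathrm{diag}(\theta)x$ with $\Theta=[1/2,1]^k$. Put $w=1/(10n)$ and draw $\theta^*$ uniformly from $\{1-w,1\}^k$. The likelihood is the indicator of $\prod_j[0,\theta^*_j]$, so $Q=S_{\theta^*\#}P$.

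The sets $B_j=\{x:\ x_j>1-w,\ x_l\le1-w\text{ for }l\ne j\}$ are disjoint. We have $Q(B_j)=0$ if $\theta_j^*=1-w$, and $Q(B_j)\ge0.9w$ otherwise.

With probability at least $0.9$, every sample has $j$th coordinate below $1-w$. The same then holds for every point $S_\theta(X_i)$, so the output does not depend on $\theta^*_j$. Hence $|\hat Q(B_j)-Q(B_j)|\ge0.45w$ with probability at least $0.45$.

The number of such indices $j$ is at most $k$ and has mean at least $0.45k$. It is therefore at least $k/4$ with probability at least $1/4$. In that case
$$\mathrm{TV}(\hat Q,Q)\ge\tfrac12\cdot\tfrac k4\cdot0.45w\ge\frac{k}{200n}.$$
Some fixed $\theta^*$ attains this probability. ∎

## IV. Transport from samples alone

The term $\log p(X_i)$ does not affect the maximizer of a plain average. The program of [1] therefore uses the source only through its samples. We now find the limits of all such methods.

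For a nonnegative function $p'$ of mass at most one, put $h^2(p,p')=1-\int\sqrt{pp'}$. Lemma III.2 and the usual comparison of TV with Hellinger distance give
$$\mathrm{TV}(S_{\theta\#}P,Q)\le\sqrt2\,h(p,\tilde p_\theta).\tag{8}$$

### A. Quasi-concave likelihoods

**Theorem IV.1.** *Let $\Theta\subset\mathbb R^k$ be compact and convex. Let $p_\theta$ be densities of mass at most one such that $\theta\mapsto p_\theta(x)$ is finite, quasi-concave and upper semicontinuous for each $x$. For $n\ge k$ there is an estimator $\hat\theta$, based on $2n$ samples, such that for every probability density $p$ of the samples,*
$$\mathbb E\,h^2(p,p_{\hat\theta})\le C\Big(\inf_\theta h^2(p,p_\theta)+\frac{k\log(en/k)}n\Big).$$

The theorem applies to $\tilde p_\theta$ for every convex family. It needs no bound on metric entropy or VC dimension.

*Proof.* Put $r=3k\log(en/k)$ and
$$\psi(a,b)=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b},\qquad\psi(0,0)=0,\qquad\chi(u)=u+\frac{u^2}4 .$$
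If $b>0$, $u=\psi(a,b)$ and $v=\psi(a',b)$, then $(1-uv)\psi(a,a')=u-v$. Hence
$$|\psi(a,a')-(u-v)|\le|uv|.\tag{9}$$

Write $u_i(\theta)=\psi(p_\theta(X_i),p(X_i))$ and $h_\theta=h(p,p_\theta)$. Since $\chi(u)\le-\log(1-u)$ on $[-1,1)$,
$$\mathbb Ee^{\chi(u_i(\theta))}\le\mathbb E\,\frac{1+\sqrt{p_\theta/p}}2\le e^{-h_\theta^2/2}.\tag{10}$$
Fix $\theta^*$, and put $v_i=u_i(\theta^*)$ and $h_*=h_{\theta^*}$. With $\sigma=\sqrt{p_{\theta^*}/p}$, we have $|v_i|\le|\sigma-1|$ and $v_i\ge(\sigma-1)/2-(\sigma-1)^2/2$. Therefore
$$\mathbb Ev_i^2\le2h_*^2,\qquad-\mathbb Ev_i\le\tfrac32h_*^2.\tag{11}$$

*Step 1: a finite dominating set.* Fix a positive function $b$. Choose $k$ indices, and for each a level $s_i$ in the grid of mesh $k/n$ in $[-1,1]$ that starts at $-1$. Take the lexicographically largest $\theta$, if any, with $\psi(p_\theta(X_i),b(X_i))\ge s_i$ at the chosen indices. There are at most $(en/k)^k(3n/k)^k\le e^r$ choices. Call the resulting set $\mathcal N_b$.

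Given any $\theta$, round all $n$ of its $\psi$-values down to the grid and apply Lemma II.1. This produces $\theta'\in\mathcal N_b$ with
$$\psi(p_{\theta'}(X_i),b(X_i))\ge\psi(p_\theta(X_i),b(X_i))-k/n\quad\text{for all }i.\tag{12}$$

Define
$$Z_b=\max_{\theta\in\mathcal N_b}\Big[\sum_i\chi(u_i(\theta))+\frac{nh_\theta^2}2\Big].$$
For each choice, condition on its $k$ samples and apply (10) to the others. The chosen samples contribute at most $2k$. Thus $\mathbb Ee^{Z_b}\le e^{r+2k}$, and $\mathbb EZ_b\le2r$.

On $[-1,1]$, the function $\chi$ is increasing with slope at most $3/2$. So (12), with $b=p$, gives
$$\sup_{\theta\in\Theta}\sum_i\chi(u_i(\theta))\le Z_p+2k.\tag{13}$$

*Step 2: accuracy on the sample.* Let $\bar\theta$ minimize
$$\Upsilon(\theta)=\sup_{\theta'}\sum_i\psi(p_{\theta'}(X_i),p_\theta(X_i))$$
to within $1$, chosen symmetrically in the samples. Put $Y=Z_p+2k+\sum_i(2v_i^2-v_i)$. By (9), (13) and $|uv|\le u^2/8+2v^2$, every $\theta$ satisfies
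$$\sum_i\psi(p_\theta(X_i),p_{\theta^*}(X_i))\le Y-\frac18\sum_iu_i(\theta)^2 .$$
It follows that $\Upsilon(\bar\theta)\le\Upsilon(\theta^*)+1\le Y+1$. By antisymmetry of $\psi$, the left side at $\theta=\bar\theta$ is then at least $-Y-1$. Together with (11), this gives
$$\mathbb E\sum_iu_i(\bar\theta)^2\le16\,\mathbb EY+8\le C(r+nh_*^2).$$

*Step 3: accuracy at a new point.* Let $b(x)$ be the value at $x$ of the density fitted in Step 2 to $(X_1,\dots,X_{n-1},x)$. If this value is zero, replace it by one, which cannot increase $\psi(b,p)^2$. By exchangeability,
$$\mathbb E\,\psi(b(X),p(X))^2\le C(r/n+h_*^2).\tag{14}$$

*Step 4: return to the model.* Take $n$ fresh samples, and let all notation now refer to them. Let $\hat\theta$ maximize $\sum_i\psi(p_\theta(X_i),b(X_i))$ over $\mathcal N_b$. Put $u_i=u_i(\hat\theta)$ and $e_i=\psi(b(X_i),p(X_i))$. Applying (12) to $\theta^*$ and then using (9), we get
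$$\sum_i(u_i+|u_ie_i|)\ge\sum_i(v_i-|v_ie_i|)-k .$$
Since $|ue|\le u^2/4+e^2$, the definition of $Z_b$ yields
$$\frac{nh_{\hat\theta}^2}2\le Z_b+k+\sum_i\Big(\frac{v_i^2}4-v_i+2e_i^2\Big).$$
The function $b$ is independent of the fresh samples, so $\mathbb EZ_b\le2r$. Taking expectations and using (11) and (14) completes the proof. ∎

### B. The sample-average program

The estimator above is not computed by convex optimization. We next show that, in the polynomial setting of [1], the original program is nearly as good. Monotonicity is imposed on all of $\mathsf X$.

We use two published facts.

- **(F1)** [20, Theorem 5.14]. On the ball of radius $1/9$ about the origin, an isotropic log-concave density on $\mathbb R^d$ is at least $e^{-Cd^2}$ times its maximum.
- **(F2)** [21, Theorem 8, applied to $|u|^2$]. Let $X$ be log-concave, and let $u$ be a polynomial map of degree at most $m$ into a Euclidean space. If $\mathbb P(|u(X)|\le s)\ge1/2$, then $\mathbb E|u(X)|^2\le(Cm)^{2m}s^2$.

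**Theorem IV.2.** *Let $P$ and $Q$ be log-concave, and let the family consist of polynomial gradient maps of degree at most $m$, where $m\ge1$. Any maximizer $\hat\theta$ of $\sum_iT(\theta,X_i)$ satisfies*
$$\mathbb E\,h^2(p,\tilde p_{\hat\theta})\le C\Big(\inf_\theta\mathbb E[-f_\theta]+\frac{km\log(2nmd)}n\Big).$$

The infimum is the smallest KL error in the family.

*Proof.* We index quantities by maps and write $h_S=h(p,\tilde p_S)$. Fix $S^*$ in the family and put $\kappa=\mathbb E[-f_{S^*}]$. We may assume that $k\le n$ and $\kappa\le1/100$, so that $h_{S^*}^2\le\kappa/2\le1/200$.

*Step 1: normalization.* Center $P$ and $Q$. Apply a matrix $L$ to the source and $L^{-\top}$ to the target, where $(L^\top L)\Sigma_P(L^\top L)=\Sigma_Q$ for the two covariance matrices. This preserves gradient maps and density ratios, and gives both laws the same covariance $\Sigma$. Write $|x|^2=x^\top\Sigma^{-1}x$ and $\|u\|^2=\mathbb E|u(X)|^2$.

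For $t\le c/d^2$, let $\overline q(y)$ and $\underline q(y)$ be the supremum and infimum of $q$ within distance $t$ of $y$. Log-concavity and (F1) give
$$e^{-Cd^2t}\,q\big(y/(1-9t)\big)\le\underline q(y)\le\overline q(y)\le e^{Cd^2t}\,q\big((1-9t)y\big).$$
Integrating, we obtain
$$\int(\overline q-\underline q)\le Cd^2t.\tag{15}$$
The same holds for $p$. In particular, $\mathrm{TV}(X,X+z)\le Cd^2|z|$.

*Step 2: bounds on polynomials.* Let $u$ have degree at most $m$, let $|z|=1$, and put $s=c/(md)^2$. By the last bound and Chebyshev's inequality, with probability at least $1/2$,
$$|u(X+jsz)|\le2\sqrt{m+1}\,\|u\|\qquad(j=0,\dots,m).$$
Newton's forward difference formula bounds $|\partial_zu(X)|$ by $2^{m+1}/s$ times the largest of these values. By (F2), $\|\partial_zu\|\le(2md)^{Cm}\|u\|$.

Let $\mathcal U$ be the span of differences of maps in the family, so that $\dim\mathcal U\le k$. Sum the squared bounds over an orthonormal basis of $\mathcal U$ and apply Markov's inequality. For $R=(2nmd)^{Cm}$, we obtain $\Omega\subset\mathsf X$ with $P(\Omega)\ge1-n^{-2}$ on which
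$$|x|\le R,\qquad|u(x)|\le R\|u\|,\qquad-R\|u\|I\preceq J_u(x)\preceq R\|u\|I\quad(u\in\mathcal U).\tag{16}$$
The last bound holds because $J_u$ is symmetric and any operator norm bounds its spectral radius.

If $h_S^2\le1/200$, then (8) shows that $|S(X)|\le2\sqrt d$ with probability at least $1/2$. By (F2), enlarging $R$ if necessary,
$$h_S^2\le1/200\quad\Longrightarrow\quad\|S\|<R/2.\tag{17}$$

*Step 3: brackets.* Take $t=c/(nd^2)$, so that (15) is at most $1/n$, and put $\eta=t/(2R)$. Let $\mathcal B$ be the set of maps in the family within distance $R$ of $S^*$. It has an $(\eta/R)$-net $\mathcal N\subset\mathcal B$ with $\log|\mathcal N|\le Ckm\log(2nmd)$. For $N\in\mathcal N$, define
$$G(x)=N(x)+\eta x,\qquad\overline p_N=1_\Omega\,\overline q(G)\det J_G,\qquad H_N=1-\int\sqrt{p\,\overline p_N}.$$
Since $G$ is injective, $\int\overline p_N\le1+1/n$. Cauchy–Schwarz gives $\int\overline p_N\ge1-2H_N$.

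Let $S\in\mathcal B$ be within $\eta/R$ of $N$, and put $p'=1_\Omega\tilde p_S$. By (16), on $\Omega$ we have $|S-G|\le t$ and $J_G-2\eta I\preceq J_S\preceq J_G$. Hence $p'\le\overline p_N$.

The inequality $\prod_j(1-s_j)_+\ge2-\prod_j(1+s_j)$, valid for $s_j\ge0$, also gives
$$\det J_S\ge2\det J_G-\det(J_G+2\eta I).$$
Multiply by $\underline q(G)$ and integrate over $\Omega$. Since $\underline q(G(x))\le q(G(x)+2\eta x)$, the last term integrates to at most one. Thus
$$\int p'\ge2\Big(\int\overline p_N-\frac1n\Big)-1\ge1-4H_N-\frac2n .$$
It follows that
$$2h_S^2\le2\int\big(\sqrt p-\sqrt{\overline p_N}\big)^2+2\int(\overline p_N-p')+1-\int p'\le16H_N+\frac{10}n.\tag{18}$$

*Step 4: the maximizer.* Let
$$Z=\max_{N\in\mathcal N}\Big[\frac12\sum_i\log\frac{\overline p_N}{p}(X_i)+nH_N\Big],\qquad Y=Z_++\frac12\Big(\sum_if_{S^*}(X_i)\Big)_- .$$
The exponential of each term in the maximum has mean at most one, as does $\exp\sum_if_{S^*}(X_i)$. Therefore
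$$\mathbb EY\le\log(1+|\mathcal N|)+n\kappa+1 .$$

Suppose that all samples lie in $\Omega$, which fails with probability at most $1/n$. Any $S\in\mathcal B$ whose objective is at least that of $S^*$ has $nH_N\le Y$ at its net point. By (18), it satisfies $h_S^2\le\xi$, where $\xi=(8Y+5)/n$.

If $\xi\le1/200$, then the maximizer lies in $\mathcal B$. Otherwise, concavity would give such an $S$ at distance exactly $R$ from $S^*$, contradicting (17). In all cases $h^2(p,\tilde p_{\hat\theta})\le200\xi$, and taking expectations finishes the proof. ∎

### C. The cost of ignoring the source density

The lower bound is the classical one for a Gaussian mean.

**Lemma IV.3.** *Let $Q=N(0,I_k)$, $S_\theta(x)=x-\theta$, $\Theta=[-1,1]^k$ and $n\ge k$. For every estimator $\hat\theta$ that sees the source only through $n$ samples, there is a source $P=N(\theta^*,I_k)$ with $\theta^*\in\Theta$ such that*
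$$\mathbb P\Big(\mathrm{TV}(S_{\hat\theta\#}P,Q)\ge\tfrac1{20}\sqrt{k/n}\Big)\ge\tfrac15 .$$

*Proof.* Draw $\theta^*$ uniformly from $\{\pm1/(2\sqrt n)\}^k$, and let $\Phi$ be the standard normal distribution function. Each sign is estimated incorrectly with probability at least $\Phi(-1/2)>0.3$. Hence at least $k/10$ signs are wrong with probability at least $1/5$. The Euclidean error is then at least $\sqrt{k/(40n)}$. The claim follows because the TV error equals $2\Phi(\|\hat\theta-\theta^*\|_2/2)-1$. ∎

## V. Results

### A. Conjugate distribution

Take the prior $N(0,I_d)$ and an observation $y\sim N(x,I_d)$, so that $Q=N(y/2,I_d/2)$. For $S_\theta(x)=x/\sqrt2+\theta$ and $u=\theta-y/2$,
$$T(\theta,x)=\log\beta-\sqrt2\,\langle u,x\rangle-\|u\|_2^2 .$$
The sample average is maximized at $u=-\bar X/\sqrt2$, where $\bar X$ is the sample mean. Its TV error is of order $\sqrt{d/n}$ for all $n\ge d$. Condition (7) holds with $\rho=\Phi(-1)$, so the two-stage program returns the exact posterior and the exact $\beta$ from $O(d+\log(1/\delta))$ samples.

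For any Gaussian prior and posterior, the scores of the affine gradient maps are centered quadratic polynomials. Gaussian hypercontractivity gives $B=81$ in Remark 3. Thus $O(d^2+\log(1/\delta))$ samples give exact recovery at every condition number.

### B. Credible regions and Bayes risk

Theorem III.3 covers the logistic and sparse regression posteriors of [1]. The required $n$ is the same for every design matrix, prior scale and number of observations.

Suppose that the resulting TV error is at most $\eta$. Every Borel set $B$ then satisfies $Q(\tilde S(B))\ge P(B)-\eta$, so transported credible regions lose at most $\eta$ of their coverage. For a loss with values in $[0,1]$, an action that is optimal under $\tilde S_\#P$ has posterior risk within $2\eta$ of the minimum.

## VI. Discussion

The worst-case sample complexity of fitting a convex family of transport maps to a log-concave posterior is $\Theta(k/\varepsilon)$, and convex optimization attains it. Averaging the log density ratio costs a further factor of $1/\varepsilon$, because it discards the values of the prior density. Trimming retains them. It combines the convexity of [1] with the exactness of [2].

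Our theorems control the error caused by sampling. The number of coefficients needed to make $\Delta$ small is a separate matter and can be large. Theorem III.5 does not cover methods that choose their own evaluation points. For methods that see only samples, a logarithmic gap remains between our bounds. We also do not know whether a convex estimator attains the rate of Theorem IV.1 for every convex family.
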